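# Representing Relative Likelihood on Probability Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern characterized the likelihood orders on a finite algebra of events that come from a partial preorder on worlds. We do the same for the events of a probability space, taken modulo null sets. If states may be duplicated without limit, one further axiom, countable absorption, is necessary and sufficient. On a standard space, two more axioms characterize the orders that come from a Borel preorder on the states themselves. For the nonstrict comparison of events on such a space, we determine exactly when $k$ copies of each state suffice. If the copies must themselves carry a probability measure, Halpern's theorem fails, even for continuous orders. We characterize the continuous orders on a standard space for which it survives, and show that without continuity no set of countable postulates gives a characterization. Finally, we exhibit a Borel partial order whose likelihood order is compatible with no possibility distribution.

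## 1 INTRODUCTION

An agent who can compare worlds by likelihood can also compare events. Following Lewis [1973], Halpern [1996, 1997] takes $U$ to be more likely than $V$, written $U\succ^*V$, if $U$ is nonempty and every world of $V$ lies strictly below a world of $U$ that is strictly below no world of $V$. He allows the order on worlds to be partial. His central result, Theorem 2.10(b), identifies the relations $\rhd$ on a finite algebra that arise in this way, provided that each atom contains enough worlds. The key condition is the *qualitative* property:

$$\text{if } V_1\cup V_2\rhd V_3 \text{ and } V_1\cup V_3\rhd V_2, \text{ then } V_1\rhd V_2\cup V_3 .$$

Much reasoning under uncertainty concerns continuous quantities. There single states are negligible, and the algebra of events has no atoms. Halpern's construction proceeds atom by atom, so it does not apply. Nor can we read off an order on worlds by comparing singletons. In probability theory, the corresponding difficulties are met by countable additivity and the Radon–Nikodym theorem. What plays these roles for relative likelihood?

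We answer this question for the events of a probability space $W$, where the probability serves only to say which events are null. The answer depends on how many copies of each state are allowed.

- **Arbitrarily many copies.** Exactly one axiom must be added to Halpern's. It says that if $X\rhd Y_n$ for all $n$, then $X$ and $X\cup\bigcup_nY_n$ are interchangeable in every comparison (Theorem 3.1). The measure on the copies need not be $\sigma$-finite.
- **One copy, or finitely many.** If $W$ is standard, two further axioms hold exactly when the order comes from a Borel preorder on $W$ itself (Theorem 4.3). This is a Radon–Nikodym theorem for partially ordered likelihood, and it rests on a theorem of Arveson [1974]. For the nonstrict comparison $\succeq^*$, we extend Arveson's theorem and characterize representability with $k$ copies, for each finite $k$ (Theorem 4.4).
- **A probability space of copies.** Here there is an obstruction with no finite counterpart. A continuous order on a standard space is representable if and only if it has a certain partition property, and it is then generated by a random finite list of states (Theorem 5.2). Without continuity, no set of countable postulates characterizes representability (Corollary 5.4).

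We also find a new difference between partial and total orders. On a finite algebra, a partial likelihood order is the unanimous verdict of a set of possibility distributions. On the unit square, there may be no compatible distribution at all (Theorem 6.2).

Section 2 sets up the definitions, and Sections 3, 4, and 5 treat the three cases above. Section 6 compares partial and total orders. Earlier work is discussed in Section 7, and Section 8 concludes.

## 2 FROM PREORDERS ON WORLDS TO ORDERS ON EVENTS

Fix a complete probability space $(W,\mu)$, whose points we call *states*. We identify events that differ by a null set, and read inclusions between events accordingly. Every family of events has a least upper bound, its *essential union*, which is the union of a countable subfamily.

The space is *standard* if $W$ is a standard Borel space and $\mu$ is the completion of a Borel measure. The events then form a separable metric space under the distance $\mu(U\triangle V)$.

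**Definition 2.1:** A *preferential structure over $W$* is a tuple $(\Omega,\nu,\succeq,\pi)$. Here $\nu$ is a complete measure on a set $\Omega$ of *worlds*, and $\succeq$ is a preorder on $\Omega$. The map $\pi:\Omega\to W$ is measurable, and $\nu(\pi^{-1}U)=0$ iff $\mu(U)=0$. The structure is *standard* if $(\Omega,\nu)$ is a standard probability space and $\succeq$ and $\pi$ are Borel. ∎

The worlds in $\pi^{-1}(w)$ are the *copies* of $w$. Inside $\Omega$, we write $U$ for $\pi^{-1}U$. An *up-set* is a measurable set $G\subseteq\Omega$ such that $u\succeq v\in G$ implies $u\in G$. A *down-set* is the complement of an up-set. One set *meets* another if their intersection is not null, and *misses* it otherwise.

**Definition 2.2:** We write $U\succeq^*V$ if every up-set that meets $V$ meets $U$. We write $U\succ^*V$ if $U$ is not null and every up-set that meets $V$ includes an up-set that meets $U$ and misses $V$. The structure *induces* the relation $\succ^*$. ∎

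If all sets are measurable and only $\emptyset$ is null, these are the relations of [Halpern 1997]. This is clear for $\succeq^*$. For $\succ^*$, our condition applied to $\{u:u\succeq v\}$ gives his. Conversely, assume his condition, let $v\in V$, and let $u\succ v$ be the world that it provides. If no world of $V$ is tied with $u$, then the up-set generated by $u$ misses $V$. If $v'\in V$ is tied with $u$, use instead a world $u'\in U$ with $u'\succ v'$.

When $\nu$ is finite, there is a convenient formula for both relations. Down-sets are closed under countable intersections. So for each measurable $A\subseteq\Omega$ there is, modulo null sets, a least down-set $\Diamond A$ that includes $A$. The map $\Diamond$ is a closure operator and preserves countable unions.

**Lemma 2.3:** *Suppose that $\nu$ is finite. Then $U\succeq^*V$ iff $V\subseteq\Diamond U$. If $U$ is not null, then $U\succ^*V$ iff $V\subseteq\Diamond(U\setminus\Diamond V)$.*

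**Proof:** An up-set meets $A$ iff it meets $\Diamond A$, which gives the first claim. Suppose that $V\subseteq\Diamond(U\setminus\Diamond V)$ and that the up-set $G$ meets $V$. Then $G\setminus\Diamond V$ is an up-set that meets $U$ and misses $V$. Conversely, the complement of $\Diamond(U\setminus\Diamond V)$ includes no up-set that meets $U$ and misses $V$. So it must miss $V$ if $U\succ^*V$. ∎

We now turn to the axioms. A relation $\rhd$ on events is *orderly* if $U'\supseteq U\rhd V\supseteq V'$ implies $U'\rhd V'$.

**Definition 2.4:** A *likelihood order* is an orderly, irreflexive, qualitative relation $\rhd$ on events such that $U\rhd\emptyset$ for every non-null $U$. Events $X$ and $X'$ are *interchangeable* if, for all $Z$, we have $X\rhd Z$ iff $X'\rhd Z$, and $Z\rhd X$ iff $Z\rhd X'$. The order is *countably absorbing* if $X$ and $X\cup\bigcup_nY_n$ are interchangeable whenever $X\rhd Y_n$ for all $n$. ∎

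**Proposition 2.5:** *Every preferential structure induces a countably absorbing likelihood order.*

**Proof:** Only the qualitative property and absorption need an argument. Suppose that $V_1\cup V_2\succ^*V_3$ and $V_1\cup V_3\succ^*V_2$. Let $G$ be an up-set that meets $V_2\cup V_3$; by symmetry, say that it meets $V_3$. Then $G$ includes an up-set $G'$ that meets $V_1\cup V_2$ and misses $V_3$. If $G'$ meets $V_2$, it includes an up-set that meets $V_1\cup V_3$ and misses $V_2$. Either way, we obtain an up-set that meets $V_1$ and misses $V_2\cup V_3$. Taking $G=\Omega$ shows that $V_1$ is not null, unless $V_2\cup V_3$ is null, in which case this is immediate.

If $X\succ^*Y_n$ for all $n$, then $X$ and $X\cup\bigcup_nY_n$ meet the same up-sets. They are therefore interchangeable. ∎

Absorption does not follow from the other axioms.

**Example 2.6:** Let $W=\{0,1,2,\ldots\}$, with no null states. Put $\kappa(U)=-1$ for infinite $U$, $\kappa(U)=\min U$ for finite nonempty $U$, and $\kappa(\emptyset)=\infty$. Then $\kappa(U)<\kappa(V)$ defines a likelihood order. We have $\{0\}\rhd\{n\}$ for all $n\ge1$, and yet $W\rhd\{0\}$. ∎

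We say that $\rhd$ has the *countable union property* if $U\rhd V_n$ for all $n$ implies $U\rhd\bigcup_nV_n$. This is too strong to be our axiom. Under the usual order on $[0,1]$, the whole space is more likely than each interval $[0,1-1/n]$, but not more likely than their union.

Let $DX$ be the essential union of the events $V$ with $X\rhd V$, and let $\operatorname{cl}X=X\cup DX$. Both operators are monotone, and $D\emptyset=\emptyset$.

**Lemma 2.7:** *Let $\rhd$ be a likelihood order.*

*(a) If $U\cup V\rhd V$, then $U\rhd V$. If $U\rhd V$ and $U\rhd V'$, then $U\rhd V\cup V'$.*

*(b) Suppose that $\rhd$ is countably absorbing. Then $X$ and $\operatorname{cl}X$ are interchangeable, and $\operatorname{cl}$ is a closure operator. If $U\rhd V$ and $U\subseteq\operatorname{cl}(X\cup V)$, then $X\rhd V$.*

*(c) Suppose that $\rhd$ has the countable union property. Then it is countably absorbing, $X\rhd DX$ for non-null $X$, and $D(X\setminus DX)=DX$.*

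**Proof:** Part (a) follows directly from orderliness and the qualitative property.

For (b), we can assume that $X$ is not null in proving the first claim. Then $DX$ is a countable union of events less likely than $X$, so absorption applies. In particular $D(\operatorname{cl}X)=DX$, so $\operatorname{cl}$ is idempotent. Under the last hypothesis, $\operatorname{cl}(X\cup V)\rhd V$. Hence $X\cup V\rhd V$, and (a) applies.

For (c), clearly $X\rhd DX$ if $X$ is not null. By (a), $X\setminus DX\rhd DX$, which gives the identity. If $X\rhd Y_n$ for all $n$, then $X\rhd Y$, where $Y=\bigcup_nY_n$. By the qualitative property, $X\cup Y\rhd Z$ then implies $X\rhd Z$, and $Z\rhd X$ implies $Z\rhd X\cup Y$. The converse implications follow from orderliness. ∎

## 3 THE GENERAL REPRESENTATION THEOREM

Absorption is the only thing missing from the finite axioms.

**Theorem 3.1:** *A relation on the events of a probability space is induced by a preferential structure (whose measure need not be $\sigma$-finite) if and only if it is a countably absorbing likelihood order.*

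**Proof:** One direction is Proposition 2.5. For the other, associate with each non-null event $E$ the family

$$\mathcal X_E=\{X: E\rhd X\text{ or }E\subseteq X\}.$$

For each such $E$ and each $X\in\mathcal X_E$, take a copy of $W\setminus\operatorname{cl}X$, and call it the *slice* $(E,X)$. Let $\Omega$ be the disjoint union of the slices, with the obvious map $\pi$. A set is measurable if its part in each slice is, and $\nu$ is the sum of the measures of these parts. Each slice $(E,\emptyset)$ is a copy of all of $W$, so $\pi$ satisfies Definition 2.1.

Make every world in $(E,X')$ at least as likely as every world in $(E,X)$ when $X'\supseteq X$, and make no other comparisons. Up-sets are then unions of slices. Since $\operatorname{cl}$ is monotone, for non-null $U$ we have $U\succ^*V$ iff the following holds.

> $(*)$ For each $E$ and each $X\in\mathcal X_E$ with $V\not\subseteq\operatorname{cl}X$, there is $X'\in\mathcal X_E$ such that $X'\supseteq X$, $V\subseteq\operatorname{cl}X'$, and $U\not\subseteq\operatorname{cl}X'$.

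Suppose that $U\rhd V$, and let $E$ and $X$ be as in $(*)$. We do not have $X\rhd V$, so $U\not\subseteq\operatorname{cl}(X\cup V)$ by Lemma 2.7(b). Thus $X'=X\cup V$ works if it belongs to $\mathcal X_E$. It does if $E\subseteq X$, so assume that $E\rhd X$.

If $U\not\subseteq\operatorname{cl}(E\cup X\cup V)$, we can take $X'=E\cup X\cup V$. Otherwise, Lemma 2.7(b) gives $E\cup X\rhd V$. We also have $E\cup V\rhd X$. The qualitative property yields $E\rhd X\cup V$, so $X\cup V\in\mathcal X_E$ after all. This proves $(*)$.

Conversely, suppose that $U\succ^*V$. If $V$ is null, then $U\rhd V$. If not, apply $(*)$ with $E=U\cup V$ and $X=\emptyset$. The resulting $X'$ does not include $U$, so $E\rhd X'$. By absorption, $E\rhd\operatorname{cl}X'\supseteq V$. Lemma 2.7(a) gives $U\rhd V$. ∎

If $W$ is countable and has no null states, the theorem applies to Halpern's definition verbatim. We will also need the following by-product of the proof.

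**Corollary 3.2:** *Let $W$ be standard, let $\rhd$ be a countably absorbing likelihood order, and let $\mathcal C$ be a countable family of events. Some standard structure induces a relation that agrees with $\rhd$ on $\mathcal C$.*

**Proof:** Add $W$ to $\mathcal C$. Keep only the slices $(E,X)$ in which $E$ and $X$ are finite, possibly empty, unions of members of $\mathcal C$. For $U,V\in\mathcal C$, the argument above uses no other slices. Only countably many slices remain. We can take each to be Borel, and reweight them to have total measure 1. ∎

## 4 PREORDERS WITH FEW COPIES

Throughout this section and the next, $W$ is standard. We first ask when an order on events comes from a preorder on $W$ itself.

The difficulty is that the worlds above a given world may form a null set. For example, states in the unit square might be comparable only when they lie on the same vertical line. We must recover such comparisons from events of positive measure. The tool is the following form of Arveson's [1974] null set theorem; see [Kellerer 1984] for more than two coordinates. We include a proof, since we need this particular formulation.

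**Lemma 4.1:** *Let $E_1\supseteq E_2\supseteq\cdots$ be subsets of $W^k$, each a finite union of products of Borel sets. At least one of the following holds.*

*(i) The set $\bigcap_nE_n$ carries a nonzero measure all of whose marginals are at most $\mu$.*

*(ii) For each $\epsilon>0$, there are $n$ and a Borel set $Z$ with $\mu(Z)<\epsilon$ such that every tuple in $E_n$ has a coordinate in $Z$.*

**Proof:** For each $n$, take a finite Borel partition of $W$ such that $E_n$ is a union of products of cells. Give these products nonnegative weights, subject to the following constraints: for each $i$ and each cell $C$, the products with $i$th factor $C$ have total weight at most $\mu(C)$. Choose the weights so that their sum $m_n$ is as large as possible.

Let $Z_n$ be the union of the cells for which some constraint is tight. By maximality, every product has a factor included in $Z_n$. Moreover, $\mu(Z_n)\le km_n$. So (ii) holds if $\inf_nm_n=0$.

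Otherwise, spread each positive weight over its product in proportion to $\mu^k$. This gives a measure $\lambda_n$ on $E_n$ of mass $m_n$, with marginals at most $\mu$. There is a Polish topology on $W$, with the same Borel sets, in which all the countably many cells are clopen [Kechris 1995, Section 13]. The bound on the marginals makes the sequence $(\lambda_n)$ tight. By Prokhorov's theorem, a subsequence converges weakly. Its limit is nonzero, has marginals at most $\mu$, and is carried by each of the closed sets $E_n$. ∎

**Lemma 4.2** [Arveson 1974]: *Let $\mathcal L$ be a family of events that contains $\emptyset$ and $W$ and is closed under finite unions, finite intersections, and limits. Then $\mathcal L$ is, modulo null sets, the family of down-sets of a Borel preorder on $W$.*

**Proof:** Let $H_1,H_2,\ldots$ be Borel sets dense in $\mathcal L$. Put $u\succeq v$ if $u\in H_i$ implies $v\in H_i$ for all $i$. Each member of $\mathcal L$ is the lower limit of a rapidly converging sequence of the $H_i$, and so is a down-set.

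Conversely, let $H$ be a down-set. Choose Borel sets $A\subseteq H$ and $B\subseteq W\setminus H$ whose union has measure 1. Let $E_n$ consist of the pairs $(u,v)\in A\times B$ such that $u\in H_i$ implies $v\in H_i$ for all $i\le n$. Then $\bigcap_nE_n=\emptyset$, so (ii) of Lemma 4.1 holds. With $n$ and $Z$ as there, the set

$$\bigcup_{u\in A\setminus Z}\ \bigcap\{H_i:i\le n,\ u\in H_i\}$$

belongs to $\mathcal L$, includes $A\setminus Z$, and is disjoint from $B\setminus Z$. It is thus within $\epsilon$ of $H$. Hence $H\in\mathcal L$. ∎

Two axioms express the absence of copies.

- *Splitting.* If $\bigcup_nU_n\rhd V$ and $V$ is not null, then $U_n\rhd V'$ for some $n$ and some non-null $V'\subseteq V$.
- *Gluing.* Let $V=\bigcup_nV_n$. If $U\rhd V_n$ for all $n$, and $V\rhd A$ holds for no non-null $A\subseteq U$, then $U\rhd V$.

Splitting excludes the three-atom example that follows Halpern's Theorem 2.10. Gluing is the counterpart, for events, of his domination condition.

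**Theorem 4.3:** *A relation on the events of a standard space $W$ is induced by a Borel preorder on $W$ itself if and only if it is a countably absorbing likelihood order that satisfies splitting and gluing.*

**Proof:** We first check that $\succ^*$ satisfies the two axioms, using Lemma 2.3. Suppose that $\bigcup_nU_n\succ^*V$, with $V$ not null. The events $V_n'=V\cap\Diamond(U_n\setminus\Diamond V)$ cover $V$, so one of them is not null. For this one, $U_n\succ^*V'_n$, because $\Diamond V_n'\subseteq\Diamond V$.

Next assume the hypotheses of gluing, and put $T=\Diamond(U\setminus\Diamond V)$. Since $V\subseteq\Diamond U$, it suffices to prove that $U\subseteq T$. For this, it suffices that each $A_n=(U\cap\Diamond V_n)\setminus T$ be null. We have

$$A_n\subseteq\Diamond V_n\subseteq\Diamond(U\setminus\Diamond V_n)
\quad\text{and}\quad
U\setminus\Diamond V_n\subseteq(U\setminus\Diamond V)\cup\Diamond(V\setminus\Diamond V_n).$$

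As $A_n$ misses $T$, it follows that $A_n\subseteq\Diamond(V\setminus\Diamond V_n)\subseteq\Diamond(V\setminus\Diamond A_n)$. If $A_n$ were not null, this would give $V\succ^*A_n$, contrary to hypothesis.

Now let $\rhd$ satisfy the axioms. If $\bigcup_nU_n\rhd V$, then splitting shows that $V\setminus\bigcup_nDU_n$ is null. So $D$, and hence $\operatorname{cl}$, preserves countable unions. The events fixed by $\operatorname{cl}$ are therefore closed under countable unions and intersections, and so under limits. Lemma 4.2 gives a Borel preorder for which $\Diamond=\operatorname{cl}$.

It remains to show that, for non-null $V$, we have $U\rhd V$ iff $V\subseteq\operatorname{cl}U'$, where $U'=U\setminus\operatorname{cl}V$. Note that $U\subseteq\operatorname{cl}(U'\cup V)$. So if $U\rhd V$, then $U'\rhd V$ by Lemma 2.7(b), and $V\subseteq\operatorname{cl}U'$.

Conversely, suppose that $V\subseteq\operatorname{cl}U'$. Since $V$ misses $U'$, we have $V\subseteq DU'$. Thus $V$ is a countable union of events $V_n$ with $U'\rhd V_n$. Since $U'$ misses $DV$, gluing gives $U'\rhd V$, and hence $U\rhd V$. ∎

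The preorder obtained has a simple form. There are Borel functions $f_1,f_2,\ldots$ such that $u\succeq v$ iff $f_i(u)\ge f_i(v)$ for all $i$. These functions take the place of a density.

Halpern also raised the question of how many copies are needed. For $\succeq^*$, we can say exactly when a given finite number suffices. The relation $\succeq^*$ is always an orderly preorder with the countable union property, and $\emptyset\succeq^*V$ only if $V$ is null. Given any relation $\unrhd$ with these properties, let $c(U)$ be the largest event $V$ with $U\unrhd V$. Then $c$ is a closure operator, and $c(\emptyset)=\emptyset$.

**Theorem 4.4:** *Let $W$ be standard, let $\unrhd$ and $c$ be as above, and let $k\ge1$. Give $W\times\{1,\ldots,k\}$ the product of $\mu$ and the uniform measure. Then $\unrhd$ is the relation $\succeq^*$ of a Borel preorder on this space if and only if*

*(a) $c$ preserves unions of increasing sequences, and*

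*(b) for all events $X_0,\ldots,X_k$, we have $\bigcap_{i<j}c(X_i\cup X_j)\subseteq\bigcup_ic(X_i)$.*

**Proof:** Given such a preorder, let $c_i(X)$ be the $i$th section of $\Diamond X$. Each $c_i$ preserves countable unions, and $c(X)=\bigcap_{i=1}^kc_i(X)$. This gives (a), and (b) follows by the pigeonhole principle.

For the converse, we first recover such a decomposition of $c$. Given a non-null event $Q$, choose $X_1,\ldots,X_m$, with $m$ as large as possible, so that

$$P=\Big(Q\cap\bigcap_{i<j}c(X_i\cup X_j)\Big)\setminus\bigcup_ic(X_i)$$

is not null. Taking $X_1=\emptyset$ shows that $m\ge1$, and (b) gives $m\le k$. Put $c_i^P(X)=P\cap c(X\cup X_i)$. Then $c_i^P(\emptyset)=\emptyset$, and the maximality of $m$ has two consequences.

- We have $c_i^P(X\cup Y)=c_i^P(X)\cup c_i^P(Y)$. Otherwise we could replace $X_i$ by the two events $X\cup X_i$ and $Y\cup X_i$.
- We have $\bigcap_ic_i^P(X)=P\cap c(X)$. Otherwise we could add $X$ to the list.

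Repeat the last operator if necessary, so that there are $k$ of them. By exhaustion, $W$ is a countable disjoint union of such events $P$. Let $c_i(X)=\bigcup_Pc_i^P(X)$. By (a), each $c_i$ preserves countable unions. Moreover, $\bigcap_ic_i(X)=c(X)$ and $c_i(c(X))=c_i(X)$.

Put $\widehat X=\bigcup_ic_i(X)\times\{i\}$. The map $X\mapsto\widehat X$ preserves countable unions, and

$$\pi^{-1}X\subseteq\widehat Y\iff X\subseteq c(Y)\implies\widehat X\subseteq\widehat Y. \tag{1}$$

The finite intersections of sets $\widehat Y$ form a lattice $\mathcal L_0$. By Lemma 4.2, its closure $\mathcal L$ is the family of down-sets of a Borel preorder on $W\times\{1,\ldots,k\}$.

By (1) and Lemma 2.3, it remains to show that $\widehat X$ is the least member of $\mathcal L$ that includes $\pi^{-1}X$. Let $H\in\mathcal L$ include $\pi^{-1}X$, and choose $H_n\in\mathcal L_0$ with $\sum_n\nu(H\triangle H_n)<\infty$. Since $k$ is finite, the events

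$$X^{(m)}=X\setminus\pi\Big(\bigcup_{n\ge m}(H\setminus H_n)\Big)$$

increase to $X$. For $n\ge m$ we have $\pi^{-1}X^{(m)}\subseteq H_n$, so $\widehat{X^{(m)}}\subseteq H_n$ by (1). Letting first $n$ and then $m$ tend to infinity gives $\widehat X\subseteq H$. ∎

## 5 STANDARD STRUCTURES

Halpern's theorem requires only that each atom contain enough worlds. The natural analogue would give each state a continuum of copies, while keeping the set of worlds a probability space. One might expect this to suffice for all sufficiently regular orders. It does not.

**Definition 5.1:** A likelihood order is *continuous* if $U\rhd V$ whenever $V$ is not null, $U_n\to U$, $V_n\to V$, and $U_n\rhd V_n$ for all $n$.

It has the *partition property* if the following holds for all $U$ and all non-null $V$. Suppose that, for every $k$, the event $W\setminus U$ has a finite partition such that $W\setminus C\rhd V$ whenever $C$ is a union of at most $k$ cells. Then $U\rhd V$. ∎

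Both conditions are trivial on a finite space. Continuity is a real restriction: it fails for the order induced by the usual order on $[0,1]$. By Lemma 2.7(a), it implies the countable union property.

A *random list* is a Borel probability measure on finite nonempty sequences of states such that, for each null set, almost surely no entry lies in it. We think of earlier entries as more likely. A list *refutes* $(U,V)$ if it has an entry in $V$ with no earlier entry in $U$.

**Theorem 5.2:** *For a continuous likelihood order $\rhd$ on a standard space, the following are equivalent.*

*(a) It is induced by a standard structure.*

*(b) It is induced by a structure whose measure is finite.*

*(c) It has the partition property.*

*(d) There is a random list such that, for non-null $V$, we have $U\rhd V$ iff the list refutes $(U,V)$ with probability 0.*

**Proof:** Clearly (a) implies (b).

*(b) implies (c).* Normalize $\nu$ to be a probability. Let $U$ and $V$ satisfy the hypothesis of the partition property, with partitions $\mathcal P_k$. Put $d(X)=\Diamond(X\setminus\Diamond V)$. This map preserves countable unions, and $X\rhd V$ iff $V\subseteq d(X)$.

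Almost every world in $V\setminus d(U)$ belongs to $d(C)$ for more than $k$ cells $C\in\mathcal P_k$. Otherwise, deleting some $k$ or fewer cells from $W$ would leave an event that is not more likely than $V$.

Choose each cell of $\mathcal P_{4^j}$ independently with probability $2^{-j}$, and let $Y_j$ be the union of the chosen cells. The expectation of

$$\mu(Y_j)+\nu\big(V\setminus d(U\cup Y_j)\big)$$

is at most $2^{-j}+(1-2^{-j})^{4^j}\le2^{1-j}$. Fix choices of the $Y_j$ that meet this bound. Then $U\cup\bigcup_{j\ge m}Y_j\rhd V$ for every $m$. These events converge to $U$, so continuity gives $U\rhd V$.

*(c) implies (d).* Choose a countable family $\mathcal B_0$ of events such that the pairs $(X,DX)$ with $X\in\mathcal B_0$ are dense in the graph of $D$. Fix Borel versions of these events. Call a list *sound* if it refutes none of these pairs.

Consider a measure on sound lists of a fixed length, with marginals at most $\mu$. Given any event $X$, approximate $(X,DX)$ by pairs from the dense family, with summable errors. By the Borel–Cantelli lemma, the lists that refute $(X,DX)$ have measure 0. Hence so do the lists that refute $(U,V)$, whenever $U\rhd V$.

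Now suppose that $V$ is not null and that $U\rhd V$ fails. We construct, in two steps, a measure of this kind that gives positive weight to lists refuting $(U,V)$.

Let $\mathcal B=\{X_1,X_2,\ldots\}$ be a countable algebra of events that contains $\mathcal B_0$, $U$, and $V$, and is closed under $D$. Extend the choice of Borel versions to $\mathcal B$. Outside one null set $N$, all Boolean relations among members of $\mathcal B$ hold pointwise. Say that a finite set $S$ of states *guards* $v$ if every $X\in\mathcal B$ with $v\in DX$ contains a point of $S$.

The first step is to find finite guards outside $U$. For $k\ge0$, let $E_n^k$ consist of the tuples $(v,s_1,\ldots,s_k)\in V\times(W\setminus U)^k$ such that, for all $i\le n$, if $v\in DX_i$ then some $s_j$ is in $X_i$. We claim that alternative (i) of Lemma 4.1 holds for some $k$.

Suppose not, and let $0<\epsilon<\mu(V)$. Applying (ii) for each $k$, with summable errors, gives numbers $n_k$ and a single set $Z$ with $\mu(Z)<\epsilon$, such that each tuple in $E^k_{n_k}$ has a coordinate in $Z$. Given $k$, let $n=\max_{j\le k}n_j$. Partition $W\setminus(U\cup Z)$ according to membership in $X_1,\ldots,X_n$.

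Let $C$ be a union of $j\le k$ nonempty cells, and pick points $s_1,\ldots,s_j$, one in each. For $v\in V\setminus Z$, the tuple $(v,s_1,\ldots,s_j)$ is not in $E_n^j$. So $v\in DX_i$ for some $i\le n$ such that $X_i$ is disjoint from $C$. Thus $V\setminus Z\subseteq D(W\setminus C)$, and Lemma 2.7(c) gives $W\setminus C\rhd V\setminus Z$.

The partition property now yields $U\cup Z\rhd V\setminus Z$. Letting $\epsilon\to0$ gives $U\rhd V$, a contradiction. This proves the claim. We therefore have a nonzero measure, with marginals at most $\mu$, on tuples $(v,s_1,\ldots,s_k)$ that avoid $N$, in which $v\in V$ and $S=\{s_1,\ldots,s_k\}\subseteq W\setminus U$ guards $v$.

The second step is to turn each such tuple into a sound list. Build a list of distinct members of $S$, appending at each stage a member that is guarded by the entries already listed. Stop when this is no longer possible, and let $F$ be the set of entries.

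We claim that $F$ guards $v$. If not, then $F$ guards no point of $(S\setminus F)\cup\{v\}$. Taking a finite union, we get $X\in\mathcal B$, disjoint from $F$, such that $DX$ contains all these points. Then $X\setminus DX$ is disjoint from $S$. But $v\in DX=D(X\setminus DX)$, which contradicts the fact that $S$ guards $v$.

Appending $v$ therefore gives a sound list that refutes $(U,V)$. This list is obtained by selecting and rearranging coordinates of the tuple. There are finitely many ways to do so, and each succeeds on a Borel set of tuples. One of these sets has positive measure, and its image gives the measure that we wanted.

Finally, the weight that such a measure gives to lists refuting $(U',V')$ is continuous in $(U',V')$. So it is positive on a neighborhood of $(U,V)$. By separability, countably many such neighborhoods cover all the pairs $(U,V)$, with $V$ not null, for which $U\rhd V$ fails. A normalized mixture of the corresponding measures is the random list required in (d).

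*(d) implies (a).* Take as worlds the pairs consisting of a list and a position in it, with the position chosen uniformly. Let $\pi$ give the entry at that position. Order the positions of each list, earlier above later, and make worlds from different lists incomparable. Since $\emptyset\rhd V$ fails, each non-null $V$ contains an entry with positive probability. So this is a standard structure over $W$.

Let $V$ be non-null. Suppose that $(U,V)$ is refuted with probability 0, and let $G$ be an up-set that meets $V$. The worlds of $G$ that precede all $V$-entries of their list form an up-set that meets $U$ and misses $V$.

If instead $(U,V)$ is refuted with positive probability, let $G$ consist of the positions, in the refuting lists, up to and including the first $V$-entry. Then $G$ is an up-set that meets $V$, and every world of $G$ that is in $U$ is also in $V$. So $U\succ^*V$ fails. ∎

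The partition property rules out a kind of quantitative information that Halpern's axioms permit.

**Example 5.3:** Let $W=[0,1]$, with Lebesgue measure. For non-null $V$, put

$$U\rhd V\quad\text{iff}\quad V\subseteq[\tfrac12,1]\ \text{ and }\ \mu(U\cap[0,\tfrac12])\ge\tfrac14,$$

and put $U\rhd\emptyset$ for non-null $U$. This relation is orderly, irreflexive, and continuous. It is qualitative because an event that occurs on the right contributes nothing to the measure on the left.

The partition property fails for $U=\emptyset$ and $V=[\frac12,1]$: partition $W$ into intervals of length $1/(4k)$. So no structure with a finite measure induces $\rhd$. Yet $\rhd$ is countably absorbing, by Lemma 2.7(c). ∎

Could some other list of axioms characterize the orders induced by standard structures, with no continuity assumption? Define a *countable postulate* to be a requirement that, for every sequence $(X_n)$ of events, the pattern $\{(m,n):X_m\rhd X_n\}$ belongs to a prescribed set. The set may depend on the sequence in any way. All the axioms for $\rhd$ in this paper can be put in this form.

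**Corollary 5.4:** *No set of countable postulates characterizes the relations on the events of $[0,1]$ that are induced by standard structures.*

**Proof:** By Corollary 3.2, a countable postulate that holds for all these relations holds for every countably absorbing likelihood order. In particular, it holds in Example 5.3. ∎

## 6 PARTIAL AND TOTAL ORDERS

In the finite case, a partial likelihood order can be viewed as a set of total ones. This remains true under the countable union property.

A *ranking* is a partition of $W$ into non-null *layers*, indexed by a countable ordinal. Let $\kappa(U)$ be the index of the first layer that meets $U$, with $\kappa(\emptyset)=\infty$.

**Proposition 6.1:** *A likelihood order on a probability space has the countable union property iff there is a nonempty set of rankings such that $U\rhd V$ exactly when $\kappa(U)<\kappa(V)$ for all of them.*

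**Proof:** The "if" direction holds because $\kappa(\bigcup_nV_n)=\min_n\kappa(V_n)$.

For the other direction, construct layers by transfinite recursion. While the remaining event $R$ is not null, remove a non-null part of $R\setminus DR$. Such a part exists, since $R\rhd DR$. The process stops at a countable stage.

Every ranking built in this way respects $\rhd$. Indeed, let $U\rhd V$, with $V$ not null, and let $R$ be the remainder at stage $\kappa(V)$. If $\kappa(U)\ge\kappa(V)$, then $U\subseteq R$. So $V\subseteq DR$, and the layer removed at that stage misses $V$, a contradiction.

Now suppose that $V$ is not null and $U\rhd V$ fails, so that $V\not\subseteq DU$. Choose layers that miss $U$ for as long as possible. If one of them meets $V$, then $\kappa(V)<\kappa(U)$. Otherwise we reach a remainder $R\supseteq U\cup V$ with $R\setminus DR\subseteq U$. Then $DR=D(R\setminus DR)\subseteq DU$, so $R\setminus DR$ meets $V$. Taking it as the next layer gives $\kappa(V)\le\kappa(U)$. ∎

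Without the countable union property, the picture can fail completely. A *possibility distribution* is a measurable function $f:W\to[0,1]$. The possibility $\Pi(U)$ of an event is the essential supremum of $f$ on $U$.

**Theorem 6.2:** *Order the unit square, with Lebesgue measure, by taking $(x,y)\succeq(x',y')$ iff $x=x'$ and $y\ge y'$. There is no possibility distribution such that $U\succ^*V$ implies $\Pi(U)>\Pi(V)$.*

**Proof:** Suppose that $f$ is one. Let $0<y_1<y_2<\cdots$ converge to 1, and put $S_n=[0,1]\times[0,y_n]$. Since $S_{n+1}\succ^*S_n$, the numbers $\Pi(S_n)$ increase strictly, and their limit is $\Pi(W)$.

For $n\ge2$, let $A_n$ be the set of $x$ such that $f(x,y)>\Pi(S_{n-1})$ for a non-null set of $y\le y_n$. By Fubini's theorem, $A_n$ is not null. Choose pairwise disjoint non-null sets $B_n\subseteq A_n$. (First choose subsets whose positive measures fall by a factor of at least 3 at each step, and then remove the later ones from each.) Put

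$$V=\bigcup_nB_n\times[0,y_n],\qquad U=\bigcup_nB_n\times[0,y_{n+1}].$$

Then $\Diamond V=V\subseteq\Diamond(U\setminus V)$, so $U\succ^*V$. But $\Pi(V)\ge\Pi(S_{n-1})$ for all $n\ge 2$. Hence $\Pi(V)=\Pi(W)\ge\Pi(U)$, a contradiction. ∎

## 7 RELATED WORK

Two lines of earlier work bear on these results: the semantics of conditionals, and representation theorems in measure theory.

We begin with conditionals. Definition 2.2 puts Halpern's lifting in the neighborhood form familiar from Lewis's [1973] systems of spheres and from the topological semantics of Marti and Pinosio [2014]. Kraus, Lehmann, and Magidor [1990] represent preferential consequence relations in infinite languages. Their worlds correspond to ultrafilters of events, and an ultrafilter can contain a countable union without containing any of its terms. Our worlds are copies of the given states, which is why an infinitary axiom is needed.

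Friedman, Halpern, and Koller [2000] showed that preferential structures satisfy infinitary constraints beyond the qualitative property. Example 2.6 is a version of their crooked lottery. Lehmann [2001] relates choice functions to qualitative orders that have a union property for arbitrary families. Absorption is weaker than the countable union property, and so accommodates orders with no most likely worlds.

The finite decomposition into total orders appears, in different languages, in [Aizerman and Malishevski 1981; Edelman and Jamison 1985; Lehmann and Magidor 1992]. Danilov [2023] treats choice functions on infinite sets. Proposition 6.1 and the construction of sound lists adapt the greedy argument from this literature. Theorem 6.2 shows where the decomposition stops.

On the measure-theoretic side, Savage [1954] and Villegas [1964] use partition and continuity axioms to represent total orders on events by probabilities. For maxitive set functions, which give total orders, densities were obtained by Barron, Cardaliaguet, and Jensen [2000]; Poncet [2017] surveys such results.

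The closest work is that of Arveson [1974] on commuting families of projections. Lemmas 4.1 and 4.2 are forms of his results and Kellerer's, and the case $k=1$ of Theorem 4.4 restates Lemma 4.2. Theorem 4.3 adds the recovery of the lattice of down-sets from the strict comparison alone. Theorem 4.4 for $k>1$ and Theorem 5.2 concern closure operators that need not preserve unions, to which Arveson's theorem does not directly apply.

## 8 CONCLUSION

On a finite algebra, Halpern's axioms give a representation as soon as there are enough worlds. On a probability space, it matters how the worlds are supplied. Countable absorption is exactly what is needed when copies are unrestricted. On a standard space, splitting and gluing remove the need for copies, and for continuous orders the partition property determines whether the copies can carry a probability.

Two questions remain open. We have characterized representability with $k>1$ copies only for $\succeq^*$, and not for $\succ^*$. We also have no criterion for a discontinuous order to be induced by a standard structure. By Corollary 5.4, such a criterion cannot consist of countable postulates.
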